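\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DL}{\mathbf{DL}}
\newcommand{\non}{{\sim}}
\newcommand{\some}{\mathit{some}}
\newcommand{\safe}{\mathit{safe}}
\newcommand{\team}{\mathit{team}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\spt}{\mathit{sup}}
\newcommand{\ov}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Relative Expressiveness of Defeasible Logics\\ with Few New Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maher showed that propositional defeasible logics with and without team defeat simulate each other, using a new atom for every rule or every pair of opposing rules. We study how many new atoms are needed. If size is unrestricted then none are, even when rules may later be added to the theories. For polynomial size the answer depends on the treatment of ambiguity. Let $m$ be the number of strict or defeasible rules that are superior to an opposing rule, and $n$ the number of atoms in their heads. With ambiguity blocking, $2n$ new atoms suffice in each direction and $2n-1$ in general do not, whether the additions are facts or rules. With ambiguity propagation, team defeat can be simulated with $n$ new atoms, which is optimal for addition of rules. In the converse direction no function of $n$ suffices: $\varepsilon m$ new atoms are enough for every fixed $\varepsilon>0$, but $o(m)$ are not.
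\end{abstract}

\section{Introduction}

A defeasible logic settles conflicts between rules with the help of a superiority relation. The four main logics of the framework $\DL$ \cite{flex,inclusion} differ in two respects. Under \emph{team defeat}, different rules for a literal may overcome different opposing rules. Under \emph{individual} (or non-team) defeat, one rule has to overcome them all. Under \emph{ambiguity blocking}, an opposing rule is disregarded once its body is known to be unprovable. Under \emph{ambiguity propagation}, its body must be known to lack even a weak form of support. The blocking logics are $\DL(\partial)$ and $\DL(\partial^*)$, the propagating logics are $\DL(\delta)$ and $\DL(\delta^*)$, and the star indicates individual defeat.

Maher \cite{M12} proved that each of these logics simulates the one that differs from it in the form of defeat. His translations have quadratic size and remain correct when facts are added. He later extended the equivalence to the addition of rules \cite{M13}. The translations of \cite{M12} introduce a new atom for every rule in one direction, and for every pair of opposing rules in the other. Additions are forbidden to mention these atoms. It is therefore natural to ask how far the equivalence rests on this private vocabulary.

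Our first result is that all four simulations can be carried out, with respect to addition of rules, with no new atoms. The simulating theory may then be exponentially large.

Our main results concern the number of new atoms in a simulation of polynomial size. Call a strict or defeasible rule \emph{dominant} if it is superior to some opposing rule. Call an atom \emph{contested} if it, or its negation, is the head of a dominant rule. Suppose a theory $D$ has $m$ dominant rules and $n$ contested atoms.

For the blocking logics, the number of new atoms needed in the worst case is exactly $2n$. A single quadratic transformation with $2n$ new atoms works in both directions, with respect to addition of rules. For each fixed $n\ge1$, and in each direction, allowing only $2n-1$ new atoms can force size $2^{\Omega(\sqrt{|D|})}$. This holds even if only facts are added.

For the propagating logics the two directions are very different. With respect to addition of rules, $\DL(\delta^*)$ needs exactly $n$ new atoms in the worst case to simulate $\DL(\delta)$. When $\DL(\delta)$ simulates $\DL(\delta^*)$ there is a trade-off instead of a threshold. With $k$ new atoms, size $|D|^{O(1+m/(k+1))}$ can be achieved. The exponent is optimal up to a constant factor, even for theories with one contested atom and even if only facts are added.

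The next two sections describe the logics and the notion of simulation. Section~\ref{s:none} gives the simulations without new atoms. Sections~\ref{s:block} and~\ref{s:prop} give the polynomial simulations, and Sections~\ref{s:lowind} and~\ref{s:lowteam} the lower bounds. We end by summarizing the results and relating them to earlier work.

\section{Defeasible Logic}

All theories in this paper are finite and propositional. A \emph{theory} $D=(F,R,>)$ has a set $F$ of literals, called facts, a set $R$ of labelled rules, and an acyclic \emph{superiority relation} $>$ on $R$. A rule $r$ has a set $B(r)$ of literals as its body and a literal as its head. It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The complement of a literal $q$ is $\non q$. We write $\Sigma(D)$ for the set of literals over the atoms of $D$, and $|D|$ for the number of symbols in $D$.

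The set of rules with head $q$ is $R[q]$. Its strict members form $R_s[q]$, and its strict or defeasible members form $R_{sd}[q]$. We call the members of $R_{sd}[q]$ the \emph{supporters} of $q$ and the members of $R[\non q]$ its \emph{opponents}. Superiority matters only between rules with complementary heads, so we assume that $>$ relates no others.

A \emph{conclusion} has the form $+tq$ or $-tq$ for a tag $t$. Each logic has the tag $\Delta$ of strict provability and a main tag, which we always write as $d$. A propagating logic also has a tag for support, which we always write as $\sigma$. We put $e=d$ in a blocking logic and $e=\sigma$ in a propagating logic.

We present the inference rules as equations over three values, in the manner of \cite{Fitting,MG99}. A \emph{valuation} gives each $t(q)$ the value $1$ (meaning $+tq$), $0$ (meaning $-tq$) or $\frac12$ (meaning neither). Let $\wedge$ be minimum, $\vee$ maximum and $\ov{x}=1-x$. An empty conjunction is $1$ and an empty disjunction is $0$. For a rule $r$ put $t(r)=\bigwedge_{a\in B(r)}t(a)$. With $r$ ranging over the supporters of $q$ and $s$ over its opponents, define
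\begin{align*}
\some_q&=\bigvee_r d(r), &
\team_q&=\bigwedge_s\Big(\ov{e(s)}\vee\bigvee_{r:\,r>s}d(r)\Big),\\
\spt_q&=\bigvee_r\Big(\sigma(r)\wedge\bigwedge_{s:\,s>r}\ov{d(s)}\Big), &
\ind_q&=\Big(\bigwedge_s\ov{e(s)}\Big)\vee\bigvee_r\Big(d(r)\wedge\bigwedge_{s:\,r\not>s}\ov{e(s)}\Big).
\end{align*}
Let $\safe_q$ be $\team_q$ under team defeat and $\ind_q$ under individual defeat. Let $[q\in F]$ be $1$ if $q$ is a fact and $0$ otherwise. The equations of $D$ are
\begin{align}
\Delta(q)&=[q\in F]\vee\bigvee_{r\in R_s[q]}\Delta(r),\label{e:Delta}\\
d(q)&=\Delta(q)\vee\big(\ov{\Delta(\non q)}\wedge\some_q\wedge\safe_q\big),\label{e:d}\\
\sigma(q)&=\Delta(q)\vee\spt_q\qquad\text{(propagating logics only).}\label{e:sigma}
\end{align}
Note that $\some_q\wedge\ind_q$ equals the second disjunct of $\ind_q$. With this in mind, the conditions for a right-hand side to be $1$ or $0$ are precisely the positive and negative inference rules given in \cite{M12}.

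The right-hand sides are monotone in the \emph{information order}, in which $\frac12$ lies below both $0$ and $1$. The conclusions of $D$, and the \emph{values in} $D$, are given by the least solution in this order. Equivalently, the conclusions are those that occur in a \emph{derivation}. This is a sequence in which each conclusion results from evaluating its equation, using the earlier conclusions and $\frac12$ elsewhere.

For later use we spell out how $-dq$ is inferred. It requires $-\Delta q$, together with either $+\Delta\non q$ or the following.
\begin{itemize}
\item[(T)] Under team defeat: $d(r)=0$ for all supporters $r$; or some opponent $s$ has $e(s)=1$ and $d(r)=0$ for all supporters $r>s$.
\item[(I)] Under individual defeat: for every supporter $r$, either $d(r)=0$ or some opponent $s$ with $r\not>s$ has $e(s)=1$.
\end{itemize}
Conclusions tagged $\pm\Delta$, $-d$ or $+e$ depend only on conclusions with these tags. \emph{We always take a derivation of $-dq$ to contain no others.}

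We use two results of Billington et al.\ \cite{inclusion}. The first is \emph{consistency}: if $+dq$ and $+d\non q$ are conclusions of a theory, then so are $+\Delta q$ and $+\Delta\non q$. The second is \emph{inclusion}: in $\DL(\delta)$, if $+dq$ is a conclusion then so is $+\sigma q$.

Many of our proofs compare expressions built with $\wedge$ and $\vee$ from quantities such as $d(r)$ and $\ov{e(s)}$. It suffices to compare them when these quantities are independently given the values $0$ and $1$, because rounding $\frac12$ up, or rounding it down, commutes with $\wedge$ and $\vee$. In such a \emph{Boolean check} we call a supporter $r$ \emph{active} if $d(r)=1$, and an opponent $s$ \emph{live} if $\ov{e(s)}=0$. Then $\team_q$ says that every live opponent is inferior to an active supporter. Likewise $\ind_q$ says that no opponent is live, or that one active supporter is superior to all live opponents.

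\begin{lemma}\label{l:basic}
The following hold under every valuation.
\begin{enumerate}
\item[(a)] $\ind_q\le\team_q$, with equality if no supporter of $q$ is superior to an opponent.
\item[(b)] If $\succ$ is a linear order on $R$ containing $>$, and $\team^\succ_q$ and $\ind^\succ_q$ are formed with $\succ$ in place of $>$, then $\team_q\le\team^\succ_q=\ind^\succ_q$.
\item[(c)] Adding a supporter that is not involved in the superiority relation changes neither $\team_q$ nor $\ind_q$. Adding such an opponent $s$ replaces each of them by its conjunction with $\ov{e(s)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c), and the inequality in (b), are immediate Boolean checks. For the equality in (b), suppose that some opponent is live and every live opponent is $\succ$-below an active supporter. Then the $\succ$-greatest active supporter is above all of them.
\end{proof}

\section{Simulations and Their Vocabulary}

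The sum $D+A$ of two theories is their componentwise union. When a theory $T$ is meant to simulate $D$, an atom is \emph{new} if it occurs in $T$ but not in $D$. A literal is new if its atom is. An \emph{addition} is a theory that contains no new atom and shares no rule label with $D$ or $T$. We use Maher's notion of simulation \cite{M12,M13}, as formulated in \cite{scalable}.

\begin{definition}
A theory $T$ in the logic $L'$ \emph{simulates} $D$ in the logic $L$ with respect to a class of additions if, for every $A$ in the class and every $q\in\Sigma(D+A)$, the values $\Delta(q)$ and $d(q)$ are the same in $T+A$ under $L'$ as in $D+A$ under $L$.
\end{definition}

For \emph{addition of facts}, $A$ consists of facts. For \emph{addition of rules}, $A$ may be any addition with an empty superiority relation. Allowing facts in the second class makes no difference, since replacing a fact $q$ by a rule $\rightarrow q$ does not change the solutions of the equations. Simulation with respect to rules is thus the stronger notion. A simulation of one logic by another is \emph{polynomial} if $T$ can be computed from $D$ in polynomial time. Our lower bounds concern only the size of $T$, so they apply however $T$ is found.

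As in the introduction, $n$ is the number of contested atoms of $D$ and $m$ is the number of its dominant rules. We write $m_q$ for the number of dominant supporters of $q$. By Lemma~\ref{l:basic}(a), the two forms of defeat give the same equations for an uncontested atom.

All of our transformations are verified with the next lemma.

\begin{lemma}\label{l:crit}
Let $L$ and $L'$ be both blocking or both propagating. Suppose that
\begin{enumerate}
\item[(i)] $T$ has the same facts and strict rules as $D$;
\item[(ii)] the new atoms can be ordered so that the body of each rule for a new literal contains only atoms of $D$ and earlier new atoms; and
\item[(iii)] for every valuation on $\Sigma(D)$, extended to the new literals by their equations, and every $q\in\Sigma(D)$, the expressions $\some_q$, $\safe_q$ and (if the logics propagate) $\spt_q$ have the same values for $T$ under $L'$ as for $D$ under $L$.
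\end{enumerate}
Then $T$ in $L'$ simulates $D$ in $L$ with respect to addition of rules.
\end{lemma}
\begin{proof}
Let $A$ be an addition with an empty superiority relation. It does not affect the equations of the new literals. By (ii), these equations determine the values of the new literals as functions of the values on $\Sigma(D)$, and the functions are monotone in the information order. Substitute them into the remaining equations of $T+A$.

The addition contributes the same disjuncts to (\ref{e:Delta}), to $\some_q$ and to $\spt_q$ in both theories. By Lemma~\ref{l:basic}(c) it also contributes the same conjuncts to $\safe_q$. So, by (i) and (iii), the substituted equations have the same right-hand sides, as functions, as the equations of $D+A$. Restriction to $\Sigma(D+A)$ is therefore an order isomorphism between the two sets of solutions, and it preserves the least solution.
\end{proof}

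\section{Simulating Without New Atoms}\label{s:none}

For a set $X$ of rules let $B(X)=\bigcup_{r\in X}B(r)$. To simulate team defeat, we turn every team into a single rule. The theory $T_1(D)$ is defined as follows.
\begin{enumerate}
\item It contains the facts and rules of $D$. A rule $r$ of $D$ is also written $r_{\{r\}}$.
\item For each literal $q$ and each $X\subseteq R[q]$ with $|X|\ge2$, it has a rule $r_X$ with body $B(X)$ and head $q$. This rule is defeasible if $X\subseteq R_{sd}[q]$, and is a defeater otherwise.
\item For nonempty $X\subseteq R[q]$ and $Y\subseteq R[\non q]$, the rule $r_X$ is superior to $r_Y$ iff every member of $Y$ is inferior in $D$ to some member of $X$.
\end{enumerate}
The relation is acyclic. Indeed, in a linear order containing $>$, the greatest member of $X$ is above the greatest member of $Y$ whenever $r_X$ is superior to $r_Y$.

To simulate individual defeat, we combine opponents so that a team cannot divide them among its members. Write $r>Y$ if $r>s$ for all $s\in Y$. The theory $T_2(D)$ is defined as follows.
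\begin{enumerate}
\item It contains the facts, rules and superiority statements of $D$.
\item For each literal $q$ and each $Y\subseteq R[\non q]$ with $2\le|Y|\le m_q$, it has a defeater $B(Y)\leadsto\non q$. This defeater is inferior to exactly those supporters $r$ of $q$ with $r>Y$.
\end{enumerate}

\begin{example}\label{x:run}
We borrow the running example of \cite{M12}:
\[
r_1:\ \Rightarrow p\qquad r_2:\ \Rightarrow p\qquad r_3:\ \Rightarrow\neg p\qquad r_4:\ \Rightarrow\neg p\qquad r_1>r_3\qquad r_2>r_4 .
\]
It yields $+dp$ under team defeat and $-dp$ under individual defeat. In $T_1(D)$ the rule $r_{\{r_1,r_2\}}$ is superior to all three opponents of $p$, so individual defeat yields $+dp$. In $T_2(D)$ no rule is superior to the defeater made from $\{r_3,r_4\}$, so team defeat yields $-dp$.
\end{example}

The identity behind $T_2$ will be needed again, so we state it separately.

\begin{lemma}\label{l:joint}
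Let $\ell\ge1$, and let $G$ be a set of supporters of $q$ of which at most $\ell$ are dominant. Let $\ind_{q,G}$ be $\ind_q$ with $r$ restricted to $G$. Then
\[
\ind_{q,G}=\bigwedge_{Y\subseteq R[\non q],\ 1\le|Y|\le\ell}\Big(\bigvee_{s\in Y}\ov{e(s)}\ \vee\bigvee_{r\in G:\,r>Y}d(r)\Big).
\]
\end{lemma}
\begin{proof}
We make a Boolean check. The right-hand side says that every nonempty set $Y$ of at most $\ell$ live opponents has an active $r\in G$ with $r>Y$. This clearly follows from $\ind_{q,G}$.

Suppose that $\ind_{q,G}$ is false. Then some opponent is live, and every active dominant $r\in G$ has a live opponent $s_r$ with $r\not>s_r$. Let $Y$ consist of these $s_r$, or of any one live opponent if there is no such $r$. Then $1\le|Y|\le\ell$, and no active $r\in G$ has $r>Y$.
\end{proof}

\begin{theorem}\label{t:none}
With respect to addition of rules, $\DL(\partial)$ and $\DL(\partial^*)$ simulate each other without new atoms, and so do $\DL(\delta)$ and $\DL(\delta^*)$. The simulating theories have size $2^{O(|R|)}|D|$.
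\end{theorem}
\begin{proof}
The size bound is clear, as are conditions (i) and (ii) of Lemma~\ref{l:crit}. We verify (iii) by Boolean checks.

First take $D$ under team defeat and $T_1(D)$ under individual defeat. A rule $r_X$ is active, or live, iff all members of $X$ are. Hence $\some_q$ is unchanged. If no opponent of $q$ is live in $D$, then $\safe_q$ holds in both theories. Otherwise, an active $r_X$ is superior to all live $r_Y$ iff every live opponent in $D$ is inferior to a member of $X$. Such an $X$ exists iff $\team_q$ holds in $D$, since we may take all active supporters.

As for $\spt_q$, there is an $r_Y$ superior to $r_X$ with $d(r_Y)=1$ iff every member of $X$ is inferior to some $s$ with $d(s)=1$. So the disjunct for $r_X$ holds iff all members of $X$ have $\sigma(r)=1$ and at least one of them is inferior to no such $s$. When $X=\{r\}$ this is the disjunct for $r$ in $D$. In general it implies the disjunct for some member of $X$. Thus $\spt_q$ is unchanged.

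Now take $D$ under individual defeat and $T_2(D)$ under team defeat. The added rules are defeaters and are superior to nothing, so they affect neither $\some_q$ nor $\spt_q$. By Lemma~\ref{l:joint}, with $G=R_{sd}[q]$ and $\ell=\max(1,m_q)$, the expression $\team_q$ of $T_2(D)$ equals the expression $\ind_q$ of $D$.
\end{proof}

\section{Polynomial Simulations Under Ambiguity Blocking}\label{s:block}

When $e=d$, the complement of $\team_q$ has the shape of a condition for individual defeat, and the complement of $\ind_q$ has the shape of a condition for team defeat. In both cases supporters and opponents change places, and the superiority relation is complemented. We exploit this with one new atom per contested literal.

Fix a linear order $\succ$ on $R$ containing $>$. The theory $T_3(D)$ is obtained from $D$ by making the following changes for each contested atom $p$.
\begin{enumerate}
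\item Between the rules for $p$ and the rules for $\neg p$, superiority is redefined to be $\succ$.
\item For each $q\in\{p,\neg p\}$ there is a new atom $u_q$. For each opponent $s$ and each supporter $r$ of $q$ in $D$ there are rules
\[
a(s):\ B(s)\Rightarrow u_q\qquad\qquad b(r):\ B(r)\leadsto\neg u_q ,
\]
and $a(s)$ is superior to $b(r)$ iff $r\not>s$ in $D$.
\item For each $q\in\{p,\neg p\}$ there is a defeater $u_q\leadsto\non q$, which is not involved in the superiority relation.
\end{enumerate}
The first change makes the two forms of defeat agree, at the price of letting $q$ win too often. The atom $u_q$ holds when the opposition to $q$ should prevail, and the defeater then stops $q$. The new superiority relation is acyclic, and $T_3(D)$ has size $O(|D|^2)$.

\begin{example}
In Example~\ref{x:run} take $r_1\succ r_2\succ r_3\succ r_4$. The rules for $u_p$ and $\neg u_p$ are
\[
a(r_3):\ \Rightarrow u_p\qquad a(r_4):\ \Rightarrow u_p\qquad b(r_1):\ \leadsto\neg u_p\qquad b(r_2):\ \leadsto\neg u_p,
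\]
with $a(r_3)$ superior to $b(r_2)$ and $a(r_4)$ superior to $b(r_1)$. Individual defeat yields $-du_p$ and hence $+dp$. Team defeat yields $+du_p$ and hence $-dp$. The two outcomes of $D$ have been exchanged.
\end{example}

\begin{theorem}\label{t:block}
With respect to addition of rules, $T_3(D)$ in $\DL(\partial^*)$ simulates $D$ in $\DL(\partial)$, and $T_3(D)$ in $\DL(\partial)$ simulates $D$ in $\DL(\partial^*)$. These simulations are polynomial, have size $O(|D|^2)$, and use $2n$ new atoms.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{l:crit}. Only the condition on $\safe_q$, for $q$ over a contested atom, needs an argument. Below, $r$ and $s$ range over the supporters and opponents of $q$ in $D$, and $\team$ and $\ind$ refer to the rules of $D$. Both $u_q$ and $\neg u_q$ have $\Delta$-value $0$.

If $T_3(D)$ is read under individual defeat, then
\[
d(u_q)=\bigvee_s\Big(d(s)\wedge\bigwedge_{r:\,r>s}\ov{d(r)}\Big)=\ov{\team_q}.
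\]
By Lemma~\ref{l:basic}, its expression $\safe_q$ equals $\ind_q^\succ\wedge\team_q=\team_q$.

If $T_3(D)$ is read under team defeat, then
\[
d(u_q)=\Big(\bigvee_s d(s)\Big)\wedge\bigwedge_r\Big(\ov{d(r)}\vee\bigvee_{s:\,r\not>s}d(s)\Big)=\ov{\ind_q}.
\]
By Lemma~\ref{l:basic}, its expression $\safe_q$ equals $\team_q^\succ\wedge\ind_q=\ind_q$.
\end{proof}

\section{Polynomial Simulations Under Ambiguity Propagation}\label{s:prop}

When $e=\sigma$, the complement of $\team_q$ has the shape of a condition for support. An atom and its negation can be supported at the same time, so one new atom can serve both $p$ and $\neg p$.

The theory $T_4(D)$ is obtained from $D$ by making the following changes for each contested atom $p$. They use a new atom $p'$. We put $(\neg p)'=\neg p'$, let $q$ range over $\{p,\neg p\}$, and take $\succ$ as before.
\begin{enumerate}
\item Between the original rules for $p$ and for $\neg p$, superiority is redefined to be $\succ$.
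\item For each $r\in R[q]$ there is a rule $r':B(r)\Rightarrow q'$. It is superior to $s'$ iff $r>s$ in $D$ and $r$ is not a defeater.
\item There is a defeater $q'\leadsto q$, which is not involved in the superiority relation.
\item For each $r\in R_{sd}[q]$ there is a rule $r'':B(r),q'\Rightarrow q$. It is inferior to exactly those original rules $s$ with $s>r$ in $D$.
\end{enumerate}
The rules $r''$ restore the support that the first change may have removed. They are superior to nothing, and the superiority relation remains acyclic.

\begin{theorem}\label{t:prop1}
With respect to addition of rules, $T_4(D)$ in $\DL(\delta^*)$ simulates $D$ in $\DL(\delta)$. This simulation is polynomial, has size $O(|D|^2)$, and uses $n$ new atoms.
\end{theorem}
\begin{proof}
We verify condition (iii) of Lemma~\ref{l:crit} for $q$ over a contested atom; the rest is clear. By (\ref{e:sigma}),
\begin{equation}\label{e:prime}
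\sigma(q')=\bigvee_{r\in R[q]}\Big(\sigma(r)\wedge\bigwedge_{s\in R_{sd}[\non q]:\,s>r}\ov{d(s)}\Big)=\ov{\team_{\non q}},
\end{equation}
where $\team$ refers to $D$. Since $d(r'')\le d(r)$, the expression $\some_q$ is unchanged.

Let $\tau_r$ be the disjunct for $r$ in the expression $\spt_q$ of $D$. In $T_4(D)$ the disjunct for $r$ is at most $\tau_r$, because $\succ$ contains $>$. The disjunct for $r''$ is $\tau_r\wedge\sigma(q')$. This equals $\tau_r$, because $\tau_r\le\sigma(q')$ by (\ref{e:prime}). So $\spt_q$ is unchanged.

For $\safe_q$ we make a Boolean check, using (\ref{e:prime}) for $\non q$. If $\team_q$ is false, then the defeater $(\non q)'\leadsto\non q$ is live. Nothing is superior to it, so $\ind_q$ is false in $T_4(D)$. If $\team_q$ is true, then neither this defeater nor any opponent $s''$ is live, since their bodies contain $(\non q)'$. Only original opponents can be live, and $\ind_q^\succ$ is true by Lemma~\ref{l:basic}(b). So $\ind_q$ is true in $T_4(D)$.
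\end{proof}

For the remaining direction we apply Lemma~\ref{l:joint} to small groups of supporters. Fix $\ell\ge1$. The theory $T_5^\ell(D)$ contains $D$. For each literal $q$ with $m_q\le\ell$, it has the defeaters against $q$, and their superiority statements, given in point~2 of $T_2(D)$. For each $q$ with $m_q>\ell$, we partition the dominant supporters of $q$ into $\lceil m_q/\ell\rceil$ groups of size at most $\ell$ and add the following.
\begin{enumerate}
\item For each group $G$, a new atom $h_G$, a rule $B(r)\Rightarrow h_G$ for each $r\in G$, and a defeater $B(Y)\leadsto\neg h_G$ for each $Y\subseteq R[\non q]$ with $1\le|Y|\le\ell$. The rule made from $r$ is superior to the defeater made from $Y$ iff $r>Y$.
\item A new atom $v_q$, a rule $B(s)\Rightarrow v_q$ for each $s\in R[\non q]$, and a defeater $h_G\leadsto\neg v_q$ for each group $G$. Each of these defeaters is superior to all the rules for $v_q$.
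\item A defeater $v_q\leadsto\non q$, which is not involved in the superiority relation.
\end{enumerate}
A literal with $m_q>\ell$ accounts for $\lceil m_q/\ell\rceil+1\le3m_q/\ell$ new atoms, so there are at most $3m/\ell$ in all. The size of $T_5^\ell(D)$, and the time to construct it, are $|D|^{O(\ell)}$. For $\ell=1$ the size is quadratic.

\begin{theorem}\label{t:prop2}
For every $k\ge0$, each theory $D$ in $\DL(\delta^*)$ is simulated, with respect to addition of rules, by a theory in $\DL(\delta)$ with at most $k$ new atoms and size $|D|^{O(1+m/(k+1))}$. For every fixed $\varepsilon>0$ there is a polynomial simulation of this kind with at most $\varepsilon m$ new atoms.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{l:crit} to $T_5^\ell(D)$, placing the atoms $h_G$ before the atoms $v_q$. The only rules added for literals of $D$ are defeaters that are superior to nothing. So $\some_q$ and $\spt_q$ are unchanged. If $m_q\le\ell$, then $\safe_q$ is handled as in Theorem~\ref{t:none}.

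Let $m_q>\ell$, and let $s$ range over the opponents of $q$ in $D$. By Lemma~\ref{l:joint},
\[
d(h_G)=\Big(\bigvee_{r\in G}d(r)\Big)\wedge\ind_{q,G}=\bigvee_{r\in G}\Big(d(r)\wedge\bigwedge_{s:\,r\not>s}\ov{\sigma(s)}\Big).
\]
In $\ind_q$, the disjunct for a supporter that is not dominant is absorbed by $\bigwedge_s\ov{\sigma(s)}$. Therefore
\[
\sigma(v_q)=\Big(\bigvee_s\sigma(s)\Big)\wedge\bigwedge_G\ov{d(h_G)}=\ov{\ind_q}.
\]
By Lemma~\ref{l:basic}, the expression $\safe_q$ of $T_5^\ell(D)$ equals $\team_q\wedge\ind_q=\ind_q$, as required.

For the first assertion take $\ell=\max(1,\lceil3m/k\rceil)$ if $k\ge1$, and $\ell=\max(1,m)$ if $k=0$. For the second take $\ell=\lceil3/\varepsilon\rceil$.
\end{proof}

\section{The Cost of Simulating Individual Defeat}\label{s:lowind}

We turn to lower bounds. From now on $T$ is an arbitrary theory that simulates $D$, at least with respect to addition of facts. It has $k$ new atoms and $N$ rules. We assume nothing about its form. For a set $A$ of facts, $C(A)$ denotes the set of all conclusions of $T+A$.

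The exact thresholds come from a pigeonhole argument. Let $Q$ be the set of the $2n$ literals over atoms $p_1,\dots,p_n$. Suppose that $D$ has disjoint sets $K_q$ ($q\in Q$) of atoms, called \emph{inputs}, and that it contains the rule $f\rightarrow f$ for every input $f$.

\begin{lemma}\label{l:freeze}
In this situation the following hold.
\begin{enumerate}
\item[(a)] If $A\subseteq A'$ are sets of inputs, then $C(A)\subseteq C(A')$, and the two sets contain the same $-\Delta$ conclusions.
\item[(b)] Suppose that the logic of $T$ is blocking and $k<2n$, or that it is propagating and $k<n$. Then there are $q\in Q$ and a set $A_0$ of inputs, disjoint from $K_q$, with the following property. If $A_0\subseteq A\subseteq A_0\cup K_q$, $u$ is a new literal, and $+eu$ occurs in a derivation from $T+A$ without being preceded by $+\Delta u$, then $+eu\in C(A_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
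(a) The rule $f\rightarrow f$ prevents $-\Delta f$ from being derived from $D$ with any added facts. By simulation, the same is true of $T$. The equations of $T+A$ and $T+A'$ differ only in that some right-hand sides for $\Delta(f)$ become $1$. So every derivation from $T+A$ is a derivation from $T+A'$. Conversely, a $-\Delta$ conclusion of $T+A'$ has a derivation consisting of $-\Delta$ conclusions. None of these concerns an input, so it is also a derivation from $T+A$.

(b) In the blocking case, let $H(A)$ be the set of new literals $u$ such that $+du$ and $-\Delta\non u$ are in $C(A)$. By consistency $H(A)$ contains no complementary pair, so $|H(A)|\le k$. In the propagating case, let $H(A)$ be the set of new literals $u$ with $+\sigma u\in C(A)$, so $|H(A)|\le2k$. In both cases $|H(A)|<2n$, and $H$ is monotone by (a).

Start with no facts and add the $2n$ sets $K_q$ one after another. At some step, say from $A_0$ to $A_0\cup K_q$, the set $H$ does not grow. Then $H(A)=H(A_0)$ for every $A$ in between. If $+eu$ occurs as in the statement, then $u\in H(A)$; in the blocking case this is because (\ref{e:d}) requires $-\Delta\non u$. Hence $+eu\in C(A_0)$.
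\end{proof}

Under team defeat, condition (T) draws positive premises from the body of a single rule. Thus a short list of rules accounts for all the inputs that a derivation uses. We show that many different lists must occur.

\begin{theorem}\label{t:low1}
For all $n\ge1$ and $w\ge2$ there is a theory $D$, with $n$ contested atoms and size $O(nw^2)$, with the following property. If $T$ in $\DL(\partial)$ simulates $D$ in $\DL(\partial^*)$ with respect to addition of facts, and $T$ has fewer than $2n$ new atoms, then $T$ has at least $2^{w/(8n)}-1$ rules.
\end{theorem}
\begin{proof}
The theory $D$ has the rule $z\rightarrow z$ and, for $q\in Q$, $1\le j\le w$ and $b\in\{0,1\}$, the rules
\[
x_{qjb}\rightarrow x_{qjb}\qquad\quad r_{qj}:\ z\Rightarrow q\qquad\quad s_{qjb}:\ x_{qjb}\leadsto\non q .
\]
We put $r_{qj}>s_{qj'b}$ whenever $j'\ne j$. The set $K_q$ consists of the atoms $x_{qjb}$.

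Let $A$ be a set of inputs, and consider $D+A$ in $\DL(\partial^*)$. An input has $\Delta=d=1$ if it is in $A$. All other inputs, and $z$, have $\Delta=d=\frac12$. The negations of all these atoms have $\Delta=d=0$. For $q\in Q$ we have $\Delta(q)=0$. Finally, $d(q)=0$ if for every $j$ the set $A$ contains $x_{qj0}$ or $x_{qj1}$, and $d(q)=\frac12$ otherwise. These are also the values in $T+A$.

Take $q$ and $A_0$ from Lemma~\ref{l:freeze}. Call a literal \emph{internal} if it is new or is $q$. For $\alpha\in\{0,1\}^w$ let $A_\alpha=A_0\cup\{x_{qj\alpha_j}:1\le j\le w\}$. Fix a derivation of $-dq$ from $T+A_\alpha$, with a justification for each step. The \emph{record} of $\alpha$ has two entries for each internal $u$: the strict rule used to infer $+\Delta u$, and the opponent used in (T) to infer $-du$. An entry is blank if no such rule is used. There are at most $(N+1)^{4k+2}$ records.

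We claim that the members of $K_q$ that belong to recorded bodies are exactly those in $A_\alpha$. Every literal in a recorded body has $d=1$, so no other member of $K_q$ can belong to one. Suppose that some $x\in A_\alpha\cap K_q$ belongs to no recorded body, and let $A'=A_\alpha\setminus\{x\}$. We show, by induction along the derivation, that each of its conclusions other than $+\Delta x$ and $+dx$ is in $C(A')$.

For a conclusion about a literal that is not internal, this follows from the values listed above. Let $u$ be internal.
\begin{itemize}
\item A conclusion $-\Delta u$ is in $C(A')$ by Lemma~\ref{l:freeze}(a).
\item A conclusion $+\Delta u$ or $-du$ has neither $+\Delta x$ nor $+dx$ as a premise, since $x$ belongs to no recorded body. So it can be inferred from $T+A'$ in the same way.
\item If the conclusion is $+du$, then $u$ is new. If it is preceded by $+\Delta u$, then $+\Delta u\in C(A')$ by induction, and so $+du\in C(A')$. Otherwise $+du\in C(A_0)\subseteq C(A')$ by Lemma~\ref{l:freeze}.
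\end{itemize}
Thus $-dq\in C(A')$, although $d(q)=\frac12$ in $T+A'$. This proves the claim.

The record therefore determines $\alpha$, and $2^w\le(N+1)^{4k+2}\le(N+1)^{8n}$.
\end{proof}

In $\DL(\delta)$ a conclusion $+\sigma u$ also draws its positive premises from a single rule. The counting then needs no pigeonhole step and applies to every $k$. There is one complication. Simulation with respect to facts says nothing directly about $\sigma$, so $T$ might store information in the support values of atoms of $D$. The next theory is designed to prevent this.

\begin{theorem}\label{t:low2}
For every $m\ge2$ there is a theory $D$, with one contested atom, $m$ dominant rules and size $O(m^3)$, with the following property. If $T$ in $\DL(\delta)$ simulates $D$ in $\DL(\delta^*)$ with respect to addition of facts, and $T$ has $k$ new atoms, then $T$ has at least $m^{m/(6k+6)}-1$ rules.
\end{theorem}
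\begin{proof}
For $1\le i,j\le m$, the theory $D$ has the rules
\[
\Rightarrow\neg x_{ji}\qquad\quad r_j:\ \Rightarrow p\qquad\quad s_{ji}:\ x_{ji}\leadsto\neg p .
\]
We put $r_j>s_{j'i}$ whenever $j'\ne j$. We use only additions $A$ in which each atom $x=x_{ji}$ is either \emph{on}, meaning that both $x$ and $\neg x$ are facts, or \emph{off}, meaning that neither is. In $D+A$ we have $d(p)=0$ if for every $j$ some $x_{ji}$ is on, and $d(p)=1$ otherwise.

All values of $x$ and $\neg x$ in $T+A$ are determined by whether $x$ is on. If it is on, they are all $1$. If it is off, simulation gives $\Delta(x)=\Delta(\neg x)=d(x)=0$ and $d(\neg x)=1$. Then $\sigma(\neg x)=1$ by inclusion. Also $\team_{\neg x}=1$, so every rule $s$ for $x$ either has $\sigma(s)=0$ or is inferior to a rule $r$ with $d(r)=1$. Hence $\sigma(x)=0$.

Call a literal \emph{internal} if it is new or is $p$ or $\neg p$. For $\alpha\in\{1,\dots,m\}^m$, let $A_\alpha$ turn on exactly the atoms $x_{j\alpha_j}$. Fix a derivation of $-dp$ from $T+A_\alpha$, with a justification for each step. By our convention it uses only the tags $\pm\Delta$, $-d$ and $+\sigma$. The \emph{record} of $\alpha$ has three entries, possibly blank, for each internal $u$: the strict rule used for $+\Delta u$, the supporter used for $+\sigma u$, and the opponent used in (T) for $-du$. There are at most $(N+1)^{6k+6}$ records.

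Say that a record \emph{uses} $x$ if the literal $x$ belongs to a recorded body, or $\neg x$ belongs to the body of a rule recorded for a $+\Delta$ conclusion. By the values found above, an atom that is off is not used.

Suppose that some $x$ is on but is not used, and turn it off. Among the conclusions in the derivation about literals that are not internal, only $+\Delta x$, $+\Delta\neg x$ and $+\sigma x$ can be lost. None of these is a premise of a step about an internal literal, and the equations of internal literals have not changed. By induction along the derivation, $-dp$ is still a conclusion. This contradicts $d(p)=1$.

So the record uses exactly the atoms that are on. It determines $\alpha$, and $m^m\le(N+1)^{6k+6}$.
\end{proof}

It follows that no polynomial simulation of $\DL(\delta^*)$ by $\DL(\delta)$ uses $o(m)$ new atoms, or a number bounded by a function of $n$. The exponent in Theorem~\ref{t:prop2} is optimal up to a constant factor.

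\section{The Cost of Simulating Team Defeat}\label{s:lowteam}

Under individual defeat, a single rule explains why $-du$ is \emph{not} derived, so we now count explanations of failure. This takes more work, because condition (I) can test many conjunctions of added facts. We first choose the facts so that only short conjunctions matter.

\begin{theorem}\label{t:low3}
For all $n\ge1$ and $w\ge2$ there is a theory $D$, with $n$ contested atoms and size $O(nw^2)$, such that $T$ has at least $2^{w/(4n)-1}-1$ rules in each of the following cases.
\begin{enumerate}
\item[(a)] $T$ in $\DL(\partial^*)$ simulates $D$ in $\DL(\partial)$ with respect to addition of facts, and has fewer than $2n$ new atoms.
\item[(b)] $T$ in $\DL(\delta^*)$ simulates $D$ in $\DL(\delta)$ with respect to addition of rules, and has fewer than $n$ new atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
For $q\in Q$, $1\le j\le w$, $1\le i\le2w$ and $b,c\in\{0,1\}$, the theory $D$ has the rules
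\[
\begin{array}{lll}
f_{qjbic}\rightarrow f_{qjbic}\qquad & y_{qjbi}\Rightarrow y_{qjbi} & f_{qjbic}\leadsto\neg y_{qjbi}\\[3pt]
y_{qjbi}\Rightarrow x_{qjb} & r_{qjb}:\ x_{qjb}\Rightarrow q\qquad & s_{qj}:\ \leadsto\non q .
\end{array}
\]
We put $r_{qjb}>s_{qj}$. The set $K_q$ consists of the atoms $f_{qjbic}$.

For a set $A$ of inputs, the values in $D+A$ under team defeat are as follows.
\begin{itemize}
\item All values of an input are $1$ if it is in $A$, and $\frac12$ otherwise. All other literals have $\Delta=0$. All values of the literals $\neg f$, $\neg y$ and $\neg x$ are $0$.
\item $d(y_{qjbi})=0$ iff $A$ contains $f_{qjbi0}$ or $f_{qjbi1}$.
\item $d(x_{qjb})=0$ iff $d(y_{qjbi})=0$ for all $i$.
\item $d(q)=0$ iff $d(x_{qj0})=d(x_{qj1})=0$ for some $j$.
\item All remaining values, including those of $\sigma$, are $\frac12$.
\end{itemize}
The values on $\Sigma(D)$ in $T+A$ are the same. For $\Delta$ and $d$ this is the definition of simulation. For $\sigma$, in case (b), let $a\in\Sigma(D)$. Extend $A$ by the rules $\Rightarrow o$ and $a\leadsto\neg o$, where the atom $o$ occurs nowhere else. This changes no existing value, and it gives $d(o)=\ov{\sigma(a)}$ in both theories. So the values of $\sigma(a)$ agree.

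Take $q$ and $A_0$ from Lemma~\ref{l:freeze}, and omit the index $q$ from now on. Call a literal \emph{internal} if it is new or is $q$.

\medskip\noindent\emph{Choice of facts.}
We may assume $N<2^w$. Form a set $M\subseteq K_q$ by choosing one of $f_{jbi0}$ and $f_{jbi1}$, uniformly and independently, for each $(j,b,i)$. If a rule $r$ of $T$ has $|B(r)\cap K_q|\ge w$, then $B(r)\cap K_q\subseteq M$ with probability at most $2^{-w}$. So we can fix $M$ such that, for every rule $r$ of $T$,
\begin{equation}\label{e:narrow}
B(r)\cap K_q\subseteq M\quad\text{implies}\quad|B(r)\cap K_q|<w .
\end{equation}
For $f=f_{jbic}\in M$, put $y(f)=y_{jbi}$ and $x(f)=x_{jb}$, and call $b$ the \emph{side} of $f$.

A \emph{pattern} $\alpha$ selects, for each $j$, one of the $4w$ members of $M$ with first index $j$. We call this member $\alpha_j$ a \emph{hole}. There are $(4w)^w$ patterns. Let $A_\alpha=A_0\cup(M\setminus\{\alpha_1,\dots,\alpha_w\})$. In $T+A_\alpha$ we have $d(x_{jb})\ne0$ exactly when $b$ is the side of $\alpha_j$. Hence $-dq\notin C(A_\alpha)$, but $-dq$ is a conclusion as soon as any one hole is added as a fact.

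\medskip\noindent\emph{Records.}
In this step all values are those in $T+A_\alpha$. Let $u$ be internal, with $\Delta(u)=0$ and $d(u)\ne0$. Then $\Delta(\non u)\ne1$ and (I) fails. So $u$ has a supporter $r_u$ in $T$ such that $d(r_u)\ne0$, and $e(s)\ne1$ for every opponent $s$ with $r_u\not>s$. The \emph{record} of $\alpha$ consists of one such rule for each such $u$, together with the set of new literals that have $\Delta=1$. There are at most $(N+1)^{2k+1}2^{2k}$ records.

Let $\mathcal F$ be the family of the following subsets of $M$:
\begin{enumerate}
\item[(F1)] $\{f\}$, whenever $y(f)$ belongs to a recorded body;
\item[(F2)] $B(s)\cap M$, whenever $r_u$ is recorded, $s$ is an opponent of $u$ with $r_u\not>s$, and $e(a)=1$ for all $a\in B(s)\setminus M$;
\item[(F3)] $B(r)\cap M$, whenever $r$ is a strict rule for a new literal $u$ with $\Delta(u)\ne1$, and $\Delta(a)=1$ for all $a\in B(r)\setminus M$.
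\end{enumerate}
Each of these sets contains a hole. Otherwise we would have, respectively, $d(y(f))=0$, $e(s)=1$ or $\Delta(u)=1$. Each has at most $w$ elements, by (\ref{e:narrow}) and because the members of $K_q\setminus M$ have value $\frac12$.

Moreover, $\mathcal F$ depends only on the record. For $a\in\Sigma(D)\setminus M$, whether $\Delta(a)=1$ and whether $e(a)=1$ do not depend on $\alpha$. For a new literal $a$, the record says whether $\Delta(a)=1$. By Lemma~\ref{l:freeze}, $e(a)=1$ iff $\Delta(a)=1$ or $+ea\in C(A_0)$.

Fix an order on the subsets of $M$. Build a set $h$ of holes by starting from $\emptyset$ and repeatedly adding a hole from the first member of $\mathcal F$ that $h$ does not yet meet. At the end, $h$ meets every member of $\mathcal F$. At each step the member to be met is determined by the record and the earlier choices, and it offers at most $w$ choices. So the patterns with a given record give rise to at most $w^t$ sets $h$ of size $t$.

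\medskip\noindent\emph{Claim: if a hole $f$ is not in $h$, then $x(f)$ belongs to a recorded body.}
Suppose not. By (F1), $y(f)$ does not belong to a recorded body either. Let $A'=A_\alpha\cup\{f\}$. Every member of $\mathcal F$ contains an element of $h$, and all values of that element are still $\frac12$ in $T+A'$.

Take a derivation of $-dq$ from $T+A'$. Let $\gamma$ be its first conclusion that concerns an internal literal $u$ and is not in $C(A_\alpha)$. There is one, since $-dq\notin C(A_\alpha)$. By the list of values above, every earlier conclusion is in $C(A_\alpha)$ or is one of
\[
+\Delta f,\qquad +ef,\qquad -d\,y(f),\qquad -d\,x(f).
\]
We rule out each possible form of $\gamma$.
\begin{itemize}
\item $\gamma=-\Delta u$ is impossible by Lemma~\ref{l:freeze}(a).
\item If $\gamma=+\Delta u$, then $u$ is new and is not a fact of $T$, so $\gamma$ is inferred with a strict rule $r$. The premises $+\Delta a$ with $a\notin M$ are in $C(A_\alpha)$, so $B(r)\cap M\in\mathcal F$ by (F3). Then $B(r)$ contains an element of $h$, and $r$ cannot have been applied.
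\item If $\gamma=+eu$, then $u$ is new. Either $\gamma$ is preceded by $+\Delta u$, which is then in $C(A_\alpha)$, or $\gamma\in C(A_0)$ by Lemma~\ref{l:freeze}(b). In both cases $\gamma\in C(A_\alpha)$.
\item If $\gamma=-du$, then in $T+A_\alpha$ we have $d(u)\ne0$ and, by Lemma~\ref{l:freeze}(a), $\Delta(u)=0$. So $r_u$ is recorded and $+\Delta\non u\notin C(A_\alpha)$. Hence $\gamma$ is inferred by (I), which must deal with $r_u$. No conclusion $-da$ with $a\in B(r_u)$ precedes $\gamma$: it is not in $C(A_\alpha)$, and $a$ is neither $y(f)$ nor $x(f)$. So there is an opponent $s$ with $r_u\not>s$ such that $+ea$ precedes $\gamma$ for all $a\in B(s)$. By (F2), $B(s)\cap M\in\mathcal F$. Then $B(s)$ contains an element of $h$, whose value is $\frac12$, a contradiction.
\end{itemize}
This proves the claim.

\medskip\noindent\emph{Counting.}
Fix a record and a set $h$ of size $t$, and consider the patterns that give rise to them. The set $h$ determines $t$ of the holes. For any other index $j$, the claim shows that $x(\alpha_j)$ belongs to a recorded body. The other atom among $x_{j0}$ and $x_{j1}$ has $d=0$, so it does not. The record thus determines the side of $\alpha_j$, which leaves $2w$ choices. Therefore
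\[
(4w)^w\ \le\ (N+1)^{2k+1}\,2^{2k}\sum_{t=0}^{w}w^t(2w)^{w-t}\ \le\ (2N+2)^{2k+1}(2w)^w .
\]
Since $2k+1\le4n$, we obtain $2^w\le(2N+2)^{4n}$.
\end{proof}

\section{Discussion}

Figure~\ref{f:sum} collects the results on polynomial simulations. The upper bounds are Theorems~\ref{t:block}, \ref{t:prop1} and~\ref{t:prop2}. The lower bounds follow from Theorem~\ref{t:low2}, and from Theorems~\ref{t:low1} and~\ref{t:low3} by fixing $n$ and letting $w$ grow. They also show that none of the four simulations in Theorem~\ref{t:none} can be made polynomial.

\begin{figure}[ht]
\centering
\begin{tabular}{cccl}
simulated logic & simulating logic & sufficient (rules) & not sufficient\\ \hline
$\DL(\partial)$ & $\DL(\partial^*)$ & $2n$ & $2n-1$ (facts or rules)\\
$\DL(\partial^*)$ & $\DL(\partial)$ & $2n$ & $2n-1$ (facts or rules)\\
$\DL(\delta)$ & $\DL(\delta^*)$ & $n$ & $n-1$ (rules)\\
$\DL(\delta^*)$ & $\DL(\delta)$ & $\varepsilon m$, any fixed $\varepsilon>0$ & $o(m)$ (facts or rules)
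\end{tabular}
\caption{New atoms in a polynomial simulation, in the worst case over theories with $n\ge1$ contested atoms and $m$ dominant rules. The class of additions is shown in parentheses.}
\label{f:sum}
\end{figure}

The closest earlier results are Maher's. The equivalence of the two forms of defeat is due to him, for addition of facts \cite{M12} and for addition of rules \cite{M13}. The second paper also shows that all four logics are equally expressive with respect to facts. In those results the blocking pair and the propagating pair behave alike. Counting new atoms separates them: the blocking logics are exchanged by one transformation, whereas the propagating logics are not symmetric at all. We know of no earlier simulation between these logics that avoids new atoms while allowing rules to be added, and of no earlier lower bound on the number of new atoms.

New atoms are the usual tool in transformations of defeasible theories, for instance in the elimination of defeaters and of superiority from $\DL(\partial)$ \cite{repr}. Maher et al.\ \cite{scalable} argue that a useful notion of simulation must keep additions away from auxiliary symbols. Theorem~\ref{t:none} shows that, for the two forms of defeat, only rule labels need this protection, provided that size is unrestricted.

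Several of our ingredients are familiar from other settings. Merging rules for the same conclusion, as in $T_1$, is a known way to represent the accrual of reasons; see the discussion in \cite{Prakken}. The use of new atoms to avoid an exponential expansion goes back to Tseitin \cite{Tseitin}. Lifschitz and Razborov \cite{LR} showed, under a complexity assumption, that translating logic programs into equivalent propositional formulas without new atoms requires superpolynomial size. Our bounds need no such assumption. Their proofs follow the style of counting used for monotone circuits. In particular, the bound $w^t$ in Theorem~\ref{t:low3} is the standard branching argument for transversals, as used in the monotone switching lemma \cite{Jukna}.

\section{Conclusion}

Team defeat and individual defeat simulate each other, with respect to addition of rules, over the atoms of the given theory. New atoms serve only to keep the simulation small. For addition of rules we have found how many a polynomial simulation needs: the exact number in three directions, and the trade-off with size, up to a constant factor in the exponent, in the fourth.

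Three of the four lower bounds already hold for addition of facts. The exception is the simulation of $\DL(\delta)$ by $\DL(\delta^*)$, where our proof adds rules in order to observe support. Whether $n$ new atoms are still necessary there when only facts may be added is left open.

\begin{thebibliography}{99}

\bibitem{flex}
G.~Antoniou, D.~Billington, G.~Governatori and M.~J. Maher.
A flexible framework for defeasible logics.
In \emph{Proc.\ AAAI}, 2000. arXiv:cs/0003013.

\bibitem{repr}
G.~Antoniou, D.~Billington, G.~Governatori and M.~J. Maher.
Representation results for defeasible logic.
\emph{ACM Transactions on Computational Logic} 2(2):255--287, 2001.

\bibitem{inclusion}
D.~Billington, G.~Antoniou, G.~Governatori and M.~J. Maher.
An inclusion theorem for defeasible logics.
\emph{ACM Transactions on Computational Logic} 12(1), article 6, 2010.

\bibitem{Fitting}
M.~Fitting.
A Kripke--Kleene semantics for logic programs.
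\emph{Journal of Logic Programming} 2(4):295--312, 1985.

\bibitem{Jukna}
S.~Jukna.
\emph{Boolean Function Complexity: Advances and Frontiers}.
Springer, 2012.

\bibitem{LR}
V.~Lifschitz and A.~Razborov.
Why are there so many loop formulas?
\emph{ACM Transactions on Computational Logic} 7(2):261--268, 2006.

\bibitem{M12}
M.~J. Maher.
Relative expressiveness of defeasible logics.
\emph{Theory and Practice of Logic Programming} 12(4--5):793--810, 2012. arXiv:1210.1785.

\bibitem{M13}
M.~J. Maher.
Relative expressiveness of defeasible logics II.
\emph{Theory and Practice of Logic Programming} 13(4--5):579--592, 2013.

\bibitem{MG99}
M.~J. Maher and G.~Governatori.
A semantic decomposition of defeasible logics.
In \emph{Proc.\ AAAI}, 1999.

\bibitem{scalable}
M.~J. Maher, I.~Tachmazidis, G.~Antoniou, S.~Wade and L.~Cheng.
Rethinking defeasible reasoning: a scalable approach.
\emph{Theory and Practice of Logic Programming} 20(4), 2020. arXiv:2001.00406.

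\bibitem{Prakken}
H.~Prakken.
A study of accrual of arguments, with applications to evidential reasoning.
In \emph{Proc.\ ICAIL}, 2005.

\bibitem{Tseitin}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\end{thebibliography}

\end{document}
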